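# Limits of Imputation as a Correction for Misspecified Reversible Substitution Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Imputation estimators of labeled evolutionary distances average conditional expected substitution counts under a working Markov model. For two sequences at small divergence $t$, they can reduce an asymptotic bias of order $t$ to one of order $t^2$. We ask whether a better, but still misspecified, working model can do more. The true process is reversible, with positive rates and a known stationary distribution.

Suppose that the distance counts substitutions between three or more classes of states, as the total and nonsynonymous distances do. Take any closed family of reversible processes with positive rates and the correct stationary distribution, and fit it by maximum likelihood. We prove that the imputation bias has exact order $t^2$ for almost every true process outside the family. For two classes, we find the exact number of parameters that a smooth model needs to escape this bound.

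For between-class distances, we also determine the best order of bias among all averages of per-site values that use $d$ parameters, fitted continuously by M-estimation. It is a staircase $t^2,t^4,t^6,\dots$ in $d$. We end with a four-parameter extension of the Kimura model in which the plug-in transversion distance has bias $O(t^3)$, while imputation raises the bias to order $t^2$.

## 1 Introduction

Our subject is how much of the bias of a misspecified model can be removed by imputation. Given incomplete observations, a plug-in estimator reports the mean of a complete-data summary under a fitted working model. An imputation estimator computes the conditional mean of the summary for each observation and averages the results.

O'Brien et al. (2009) applied this device to labeled evolutionary distances, and Minin et al. (2009) formulated it in general. The latter authors proved that when a Jukes–Cantor model is fitted to Kimura two-parameter data, imputation estimates the transition distance with less asymptotic bias than the plug-in. They saw the advantage grow as the mutation rate falls and expected it to persist in more realistic models. They left open how it depends on the amount of missing data and on the misspecification.

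Later theory is also favorable. Bonhomme and Weidner (2022) showed that imputation estimators have the smallest worst-case bias over small divergence neighborhoods of the working model. Their result holds the working model fixed. Bounds on the bias of distances likewise concern particular working models; Alizadeh Vandchali et al. (2026) give recent ones for Jukes–Cantor. We know of no earlier lower bound that ranges over the choice of the working model.

Here we prove such bounds for pairs of sequences. The truth is a reversible chain with positive rates and known stationary distribution, and the divergence $t$, which governs the amount of missing data, tends to zero. Our main results concern distances that count substitutions between classes of states.

- **Imputation (Theorem 1).** With three or more classes, the bias has exact order $t^2$ at almost every truth outside the working model. The model can be any closed family of reversible chains with positive rates and the correct stationary distribution.
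- **Other averages of per-site values (Theorem 2).** We find the best order of bias for every number of continuously fitted parameters. For example, 37 parameters give bias $O(t^4)$ for charge-changing amino acid replacements. Imputation under a smooth model needs all 190 to improve on $t^2$.
- **Reversal (Theorem 3).** Imputation can be worse than the plug-in by an unbounded factor, even though the missing data vanish.

Several ideas in the proofs come from elsewhere. The convexity of the set of distributions sharing a fitted value goes back to Osband (1985). It underlies elicitation complexity, which counts the parameters needed to recover a functional exactly (Frongillo and Kash, 2021). The closest precedent for the proof of Theorem 1 is Jia (2026), who bounds the elicitation complexity of central moments by translating a manifold of loss coefficients and applying a Vandermonde argument. Theorem 2 uses a topological argument of the kind familiar from nonlinear widths (DeVore et al., 1989), together with the moment matching behind Lanczos quadrature (Golub and Meurant, 2010).

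## 2 Imputation estimators at small divergence

Let $\pi$ be a known positive distribution on $S=\{1,\dots,s\}$, $s\ge3$, and put $\Pi=\operatorname{diag}(\pi)$. Let $\mathcal G$ be the space of symmetric $s\times s$ matrices with zero row sums. Its coordinates $X_e$ are the $D=\binom s2$ entries above the diagonal. Let $\mathcal G_+$ be the open orthant on which all coordinates are positive.

The generators $t\Pi^{-1}X$, with $X\in\mathcal G_+$, make up the general time-reversible (GTR) model. Each of $n$ independent alignment columns records the two endpoints of a stationary chain run for unit time. A column has the probability table
$$F_t(X)=\Pi\exp(t\Pi^{-1}X).$$
A *label* $L$ is a nonempty symmetric set of ordered pairs of distinct states, and $A$ is its indicator matrix. Let $\nu_L$ count the jumps that belong to $L$. The labeled distance is
$$\mu_t(X)=\mathrm E_X(\nu_L)=t\operatorname{tr}(AX).$$

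A *working model* is a nonempty set $\mathcal M\subset\mathcal G_+$ that is closed in $\mathcal G_+$. A *fit* of $X$ is any $M\in\mathcal M$ minimizing the Kullback–Leibler divergence $\mathrm{KL}(F_t(X)\,\|\,F_t(M))$. It is the large-sample counterpart of the maximum likelihood estimate. The corresponding limits of the plug-in and imputation estimators are
$$\mu^{pi}_t=t\operatorname{tr}(AM),\qquad \mu^{im}_t=\sum_{k,l}F_t(X)_{kl}\,\mathrm E_M(\nu_L\mid \text{endpoints }k,l).$$
By *bias* we always mean the difference between such a limit and $\mu_t(X)$. When the fit is not unique, our statements hold for every choice.

A path $k\to m\to l$ contains $T_{kml}=A_{km}+A_{ml}-A_{kl}$ more labeled jumps than its endpoints show. Define
$$Q(N)=\frac12\sum_m\sum_{k,l\ne m}\frac{T_{kml}}{\pi_m}N_{km}N_{ml}=-\frac12\operatorname{tr}(AN\Pi^{-1}N),\qquad N\in\mathcal G. \tag{1}$$
The two expressions agree because the rows of $N$ sum to zero. Write $Q(M,N)$ for the associated symmetric bilinear form, and set
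$$R(M,N)=\sum_{k<l}\sum_{m\ne k,l}\frac{T_{kml}}{\pi_m}\frac{M_{km}M_{ml}}{M_{kl}}N_{kl},\qquad J(X,M)=\sum_e(X_e\log M_e-M_e).$$

**Lemma 1.** *Let $K\subset\mathcal G_+$ be compact. There are $t_0>0$ and a compact set $K'$, with $K\subset K'\subset\mathcal G_+$, such that fits exist and lie in $K'$ whenever $t\le t_0$, $X\in K$ and $\mathcal M$ meets $K$. Uniformly for $X$ and $M$ in compact subsets of $\mathcal G_+$,*
$$\mathrm{KL}(F_t(X)\,\|\,F_t(M))=2t\{J(X,X)-J(X,M)\}+O(t^2), \tag{2}$$
$$\mu^{im}_t-\mu_t(X)=t^2\,b(M,X-M)+O(t^3), \tag{3}$$
*where $b(M,N)=R(M,N)-2Q(M,N)-Q(N)$.*

All proofs are in the Appendix. As an example, take a Kimura truth with transition rate $t\alpha$ and transversion rate $t\beta$, and fit the Jukes–Cantor model. For the transition distance, the leading term of the plug-in bias is $-\frac23(\alpha-\beta)t$. By (3), the leading term of the imputation bias is $-\frac19(\alpha-\beta)(11\alpha+25\beta)t^2$. So the crudest working model already achieves order $t^2$.

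## 3 The choice of the working model

### 3.1 Partition labels

Split $S$ into nonempty classes $S_0,\dots,S_r$, with $r\ge1$, and let $[k]$ be the index of the class containing $k$. The *partition label* consists of all pairs with $[k]\ne[l]$. Singleton classes give the total distance, purines and pyrimidines give transversions, and codons grouped by amino acid give the nonsynonymous distance.

Let $V$ be the $s\times(r+1)$ matrix of class indicators. Then $A=\mathbf 1\mathbf 1^\top-VV^\top$, so that
$$Q(N)=\tfrac12\|\Pi^{-1/2}NV\|^2 \tag{4}$$
in the Frobenius norm.

We define a subspace $\mathcal N\subset\mathcal G$ of fitting errors that cost nothing at order $t^2$. With three or more classes, $\mathcal N=\{0\}$. With two classes, $\mathcal N$ consists of the matrices that vanish on within-class pairs and whose between-class block has zero row and column sums. In that case $\dim\mathcal N=(|S_0|-1)(|S_1|-1)$.

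### 3.2 A lower bound for every working model

**Theorem 1.** *Let $L$ be a partition label.*

*(a) Let the working model $\mathcal M$ be fixed as $t\to0$. For Lebesgue almost every $X\in\mathcal G_+$, the ratio $\{\mu^{im}_t-\mu_t(X)\}/t^2$ has a finite limit. This limit is nonzero for almost every $X\notin\mathcal M+\mathcal N$.*

*(b) For every compact $K\subset\mathcal G_+$ and every $\delta>0$ there are $c,t_0>0$ with the following property. If $t\le t_0$, if $\mathcal M$ is any working model that meets $K$, and if $B\subset K$ is a ball of radius $\delta$ disjoint from $\mathcal M+\mathcal N$, then*
$$\sup_{X\in B}|\mu^{im}_t-\mu_t(X)|\ge c\,t^2 .$$

Neither part assumes that the model is smooth or of low dimension. In part (b) the model may also change with $t$. With three or more classes, a sequence of models can therefore achieve bias $o(t^2)$ uniformly on a ball only by becoming dense in that ball.

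Call a working model *smooth with $d$ parameters* if it lies in the image of a smooth map defined on an open subset of $\mathbb R^d$.

**Corollary 1.** *Let $L$ be a partition label. Under any fixed smooth working model with $d<D-\dim\mathcal N$ parameters, the imputation bias has exact order $t^2$ for almost every $X$. Under some smooth model with $D-\dim\mathcal N$ parameters, it is $o(t^2)$ for every $X$.*

For transversions the threshold is five of the six GTR parameters. It is attained by leaving both transition rates free and giving the transversion rates a product form.

### 3.3 Transitions

Other labels can behave differently. Number the bases A, G, C, T as $1,2,3,4$, let $\pi$ be uniform, and let $L$ be the set of transitions. Then $A$ is the permutation matrix of $(12)(34)$. Consider the four-parameter model $\{M:AMA=M\}$.

The maximizer of $J(X,\cdot)$ is $M=(X+AXA)/2$, so $N=X-M$ anticommutes with $A$. This gives $Q(N)=0$. The terms $R(M,N)$ and $Q(M,N)$ are odd in $N$ and unchanged when both arguments are conjugated by $A$, so they vanish too. The bias is thus $o(t^2)$ for every truth, and some restriction on the label is needed in Theorem 1.

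## 4 General averaging estimators

Conditional expectations are only one way to assign a value to each column. Fix a compact set $K\subset\mathcal G_+$ with nonempty interior. An *averaging estimator* has the form $n^{-1}\sum_i g(y_i;\hat\theta)$, where $y_i$ is the $i$th column. We identify it with its limit
$$\sum_{k,l}F_{kl}\,g(k,l;\theta(F)),\qquad F\in F_t(K).$$
We say that it has *$d$ parameters* if the following hold.

1. The map $\theta$ is continuous and takes values in a metric space of covering dimension at most $d$, such as a subset of $\mathbb R^d$.
2. If $\theta(F)=\theta(F')$ and $(F+F')/2\in F_t(K)$, then $\theta$ takes the same value at $(F+F')/2$.

The second condition is automatic when $\theta(F)$ is the unique maximizer of an expected criterion or the unique root of expected estimating equations. The function $g$ is arbitrary, and both $g$ and $\theta$ may depend on $t$.

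The class thus includes plug-in, imputation and one-step corrected estimators under any working model with a unique and continuous fit. That model may have wrong base frequencies or rate variation, and it need not be Markov.

Let $B_d(t)$ be the infimum, over averaging estimators with $d$ parameters, of the largest absolute bias on $K$. We write $\asymp$ for two-sided bounds that hold for small $t$, with constants depending only on $\pi$, $L$ and $K$.

**Theorem 2.** *(a) For a partition label with $r+1$ classes, put*
$$d_j=\binom s2-\binom{\max(s-jr,0)}2,\qquad j\ge0 .$$
*If $d_j\le d<d_{j+1}$, then $B_d(t)\asymp t^{2j+2}$. If $d\ge D$, then $B_d(t)=0$.*

*(b) For an arbitrary label, let $\kappa$ be the larger of the numbers of positive and negative eigenvalues of $Q$ on $\mathcal G$. Then $B_d(t)\asymp t^2$ if $d<\kappa$, and $B_d(t)=O(t^3)$ if $d\ge\kappa$.*

For transversions, the best bias has order $t^2$ with up to two parameters, order $t^4$ with three or four, and order $t^6$ with five.

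For transitions, $\kappa\ge3$ for every $\pi$. Indeed, $AN=-N$ on the three-dimensional space of symmetric matrices with columns in the span of $e_1-e_2$ and $e_3-e_4$, so $Q$ is positive definite there. Hence no averaging estimator with two parameters improves on the order $t^2$ found in the example of Minin et al. (2009). Table 1 compares the two theorems.

**Table 1.** Number of parameters needed for bias $o(t^2)$.

| Distance | States | Classes | GTR | Imputation, smooth model | Best averaging estimator |
|---|---|---|---|---|---|
| All nucleotide substitutions | 4 | 4 | 6 | 6 | 6 |
| Transversions | 4 | 2 | 6 | 5 | 3 |
| Charge-changing replacements | 20 | 3 | 190 | 190 | 37 |
| Nonsynonymous substitutions | 61 | 20 | 1830 | 1830 | 969 |

## 5 A misspecified log-linear model

The gap in Table 1 suggests that imputation can harm a well-chosen model. For a partition label, let $\mathcal E$ be the log-linear family of symmetric tables
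$$\hat F_{kl}=\rho^{1\{k\ne l\}}\exp(u_{k,[l]}+u_{l,[k]}),\qquad \rho>0,\quad u_{k,a}\in\mathbb R .$$
As the working model, take $\{M\in\mathcal G_+:F_t(M)\in\mathcal E\}$. The corresponding set of generators does not depend on $t$ and has at most $d_1+1$ parameters. For transversions with uniform $\pi$, it has four parameters and contains the Kimura two-parameter model.

**Theorem 3.** *(a) For every partition label, the plug-in bias under this model is $O(t^3)$, uniformly on compact subsets of $\mathcal G_+$.*

*(b) Take transversions and uniform $\pi$. Let the true rates for the pairs $12,\,34,\,13,\,14,\,23,\,24$ be $2t,\,6t,\,2t,\,2t,\,t,\,t$. Then the imputation bias under the same model is $t^2/4+o(t^2)$.*

The ratio of the two biases is therefore at least of order $1/t$. The same is true of their worst-case values over any compact set containing this truth, so the plug-in does not win through a chance cancellation. There is no conflict with Bonhomme and Weidner (2022), whose neighborhoods also contain laws that are not Markov.

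## 6 Discussion

At small divergence, imputation delivers bias $O(t^2)$ under very simple models. For partition labels with three or more classes, enlarging a smooth reversible model does not improve this order until the model has the dimension of GTR. Further gains with fewer parameters require a different estimator, and Theorem 2 says exactly how large they can be among averaging estimators.

These results concern asymptotic bias for two sequences. They do not address variance, which is the usual reason to prefer a small model to the consistent GTR estimator. The constant in Theorem 1(b) comes from a compactness argument and is not explicit. Theorem 1 also excludes working models with wrong base frequencies or with structural zeros, such as codon models that forbid multiple nucleotide changes. For those we have only the bounds of Theorem 2. Finally, the analogue of Corollary 1 for other labels remains open, and Section 3.3 shows that symmetry can affect the answer.

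## Appendix

**Proof of Lemma 1.** Write $F_t(X)=\Pi+tG$, where $G=X+O(t)\in\mathcal G$. The divergence between two probability tables is the sum over cells of the nonnegative terms $\eta(x,y)=x\log(x/y)-x+y$. Diagonal cells contribute $O(t^2)$, and an off-diagonal cell contributes $t\,\eta(X_{kl},M_{kl})+O(t^2)$. This proves (2).

Now let $\hat F=\Pi+t\hat G$ be any positive symmetric table with margins $\pi$ such that $\mathrm{KL}(F_t(X)\,\|\,\hat F)\le Ct$ for some $X\in K$. Then $\eta(G_{kl},\hat G_{kl})\le C$ for $k\ne l$. For small $t$, this confines $\hat G$ to a fixed compact subset of $\mathcal G_+$. The exponential is injective on symmetric matrices, so the only $M\in\mathcal G$ with $F_t(M)=\hat F$ is
$$M=t^{-1}\Pi\log(I+t\Pi^{-1}\hat G)=\hat G+O(t). \tag{A-1}$$
Thus $M$ lies in a fixed compact set $K'\subset\mathcal G_+$, which we enlarge to contain $K$. If $\mathcal M$ meets $K$, then (2) shows that some member of $\mathcal M$ has divergence at most $Ct$, with $C$ depending only on $K$. The minimization can therefore be restricted to the compact set $\mathcal M\cap K'$.

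To prove (3), let $\xi=\nu_L-A_{kl}$ on a path with endpoints $k,l$. This variable is zero on paths with at most one jump. Under $M$, the two-jump path $k\to m\to l$ has probability $t^2M_{km}M_{ml}/(2\pi_m)+O(t^3)$. The number of jumps is dominated by a Poisson variable with mean $O(t)$, so longer paths contribute $O(t^3)$ to $\mathrm E_M|\xi|$. Hence
$$\mathrm E_M(\xi;\text{ endpoints }k,l)=t^2z_{kl}+O(t^3),\qquad z_{kl}=\frac12\sum_{m\ne k,l}\frac{T_{kml}}{\pi_m}M_{km}M_{ml},$$
and $\sum_{k,l}z_{kl}=Q(M)$. Likewise $\mathrm E_X\xi=t^2Q(X)+O(t^3)$. The endpoint terms $A_{kl}$ cancel in the bias, leaving
$$\mu_t^{im}-\mu_t(X)=\sum_{k,l}\frac{F_t(X)_{kl}}{F_t(M)_{kl}}\,\mathrm E_M(\xi;\text{ endpoints }k,l)-\mathrm E_X\xi .$$
With $N=X-M$, the ratio of the two tables is $1+O(t)$ on the diagonal and $1+N_{kl}/M_{kl}+O(t)$ off it. The coefficient of $t^2$ is therefore $Q(M)+R(M,N)-Q(M+N)=b(M,N)$. ∎

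The next lemma carries the main argument.

**Lemma 2.** *Let $L$ be a partition label and $\mathcal M$ a working model. For almost every $X\in\mathcal G_+$, the function $J(X,\cdot)$ has a unique maximizer $M(X)$ on $\mathcal M$. Moreover, $X-M(X)\in\mathcal N$ for almost every $X$ at which $b(M(X),X-M(X))=0$.*

*Proof.* The superlevel sets of $J(X,\cdot)$ are compact in $\mathcal G_+$, so $\psi(X)=\max_{M\in\mathcal M}J(X,M)$ is attained. As a maximum of affine functions of $X$, it is convex. Choose a maximizer $M(X)$ for each $X$, and let $q(X)$ be the vector of logarithms of its coordinates. Then $q(X)\in\partial\psi(X)$.

We use Alexandrov's theorem in the following form (Villani, 2009, Theorem 14.25). At almost every $X$, the function $\psi$ is differentiable and there is a symmetric matrix $H$ such that
$$\partial\psi(X+h)=\nabla\psi(X)+Hh+o(|h|).$$
So on a set $\Omega$ of full measure, the maximizer is unique and $q$ is differentiable with symmetric Jacobian $H$.

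Regard $b$ and $R$ as smooth functions of $(q,N)$, with $M_e=e^{q_e}$. For any smooth $f(q,N)$, put $\bar f(X)=f(q(X),X-M(X))$. With $\Gamma=\operatorname{diag}(M_e)$, the chain rule gives
$$\nabla\bar f=H\nabla_qf+(I-H\Gamma)\nabla_Nf\qquad\text{on }\Omega. \tag{A-2}$$
Let $Z=\{X\in\Omega:\bar b(X)=0\}$. Call $f$ *null* if $\bar f=0$ almost everywhere on $Z$. A function that is differentiable at a density point of its zero set has zero gradient there. Hence $\nabla\bar f=0$ almost everywhere on $Z$ for every null $f$.

*Step 1: the entries of $NV$ and the function $R$ are null.* Fix $X\in Z$ with $\nabla\bar b(X)=0$, and write $M=M(X)$ and $N=X-M$. For $0\le\tau<1$,
$$J(M+\tau N,\cdot)=\tau J(X,\cdot)+(1-\tau)J(M,\cdot).$$
The point $M$ maximizes $J(X,\cdot)$ on $\mathcal M$ and is the unique maximizer of $J(M,\cdot)$. Thus $M(M+\tau N)=M$, and
$$\bar b(M+\tau N)=\tau\ell-\tau^2Q(N),\qquad \ell=R(M,N)-2Q(M,N).$$
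Both this expression and its derivative vanish at $\tau=1$. Therefore $\ell=Q(N)=0$. By (4), $NV=0$. It follows that $Q(M,N)=0$, and then that $R(M,N)=0$.

*Step 2: if $f$ and the linear function $\sum_ev_eN_e$ are null, then so is $v\cdot\nabla_qf$.* Applied to the linear function, (A-2) gives $v=H\Gamma v$ almost everywhere on $Z$. Now apply (A-2) to $f$ and multiply by $(\Gamma v)^\top$. Since $H$ is symmetric,
$$0=(H\Gamma v)^\top\nabla_qf+(\Gamma v)^\top\nabla_Nf-(H\Gamma v)^\top\Gamma\nabla_Nf=v\cdot\nabla_qf .$$
This is a case of the classical fact that functions vanishing on a Lagrangian manifold are closed under the Poisson bracket.

*Step 3: the terms of $R$ are null one by one.* Choose real numbers $u_{k,a}$ for $a\ne[k]$, put $u_{k,[k]}=0$, and let $v_{kl}=u_{k,[l]}+u_{l,[k]}$. Then
$$\sum_{k<l}v_{kl}N_{kl}=\sum_{k,a}u_{k,a}(NV)_{ka},$$
which is null by Step 1. For a partition label, $T_{kml}\ne0$ exactly when $[m]\notin\{[k],[l]\}$. Applying Step 2 repeatedly to $R$ shows that, for every $j\ge0$, the function
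$$\sum_{k<l}\ \sum_{m:\,[m]\notin\{[k],[l]\}}\omega_{kml}^{\,j}\,\frac{T_{kml}}{\pi_m}\frac{M_{km}M_{ml}}{M_{kl}}N_{kl} \tag{A-3}$$
is null, where $\omega_{kml}=v_{km}+v_{ml}-v_{kl}$. Explicitly,
$$\omega_{kml}=\begin{cases}u_{k,[m]}+u_{l,[m]}+2u_{m,[k]},&[k]=[l],\\[2pt] u_{k,[m]}+u_{l,[m]}+u_{m,[k]}+u_{m,[l]}-u_{k,[l]}-u_{l,[k]},&[k]\ne[l].\end{cases}$$
In the first case, the coefficient 2 identifies $m$ and the other two terms identify $\{k,l\}$. In the second, the negative terms identify $\{k,l\}$ and the remaining first index is $m$. These linear forms in $u$ are therefore distinct, and we can fix $u$ so that their values are distinct.

The Vandermonde matrix in (A-3) is then invertible, so every term of $R$ is null. Thus $N_{kl}$ is null whenever some state lies outside the classes of $k$ and $l$. With three or more classes this covers every pair. With two classes it covers the within-class pairs, which together with $NV=0$ gives $N\in\mathcal N$. ∎

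**Proof of Theorem 1.** (a) Take $X$ for which $M(X)$ is unique, and apply Lemma 1 with $K=\{X,M(X)\}$. The fits stay in a compact set. By (2), each of their limit points as $t\to0$ maximizes $J(X,\cdot)$ on $\mathcal M$, so they converge to $M(X)$. By (3), the ratio converges to $b(M(X),X-M(X))$. By Lemma 2, this limit is nonzero for almost every $X\notin\mathcal M+\mathcal N$.

(b) Suppose that the claim fails. Then there are $t_i\to0$, models $\mathcal M_i$, balls $B_i$ and choices of fits for which the largest absolute bias on $B_i$ is $o(t_i^2)$. By Lemma 1, the fits lie in $\mathcal M_i\cap K'$.

Pass to a subsequence along which $B_i\to B$ and $\mathcal M_i\cap K'\to\mathcal M$ in the Hausdorff metric. The set $\mathcal M$ is nonempty and compact, so it is a working model. The interior of $B$ is disjoint from $\mathcal M+\mathcal N$, since otherwise $B_i$ would meet $\mathcal M_i+\mathcal N$ for large $i$.

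Let $X$ be an interior point of $B$ at which $J(X,\cdot)$ has a unique maximizer $M(X)$ on $\mathcal M$. Every point of $\mathcal M$ is a limit of points of $\mathcal M_i\cap K'$. Hence (2) shows that the fits of $X$ converge to $M(X)$, and (3) gives $b(M(X),X-M(X))=0$. Lemma 2 now places almost every point of $B$ in $\mathcal M+\mathcal N$, a contradiction. ∎

**Proof of Corollary 1.** If $d+\dim\mathcal N<D$, then $\mathcal M+\mathcal N$ has measure zero, and Theorem 1(a) applies. For the converse with three or more classes, take $\mathcal M=\mathcal G_+$.

With two classes, leave the within-class entries free and require the between-class block to have rank one. This model has $D-\dim\mathcal N$ parameters. The unique maximizer of $J(X,\cdot)$ reproduces the within-class entries of $X$ and the margins of its between-class block. So $N=X-M(X)\in\mathcal N$. Then $NV=0$ and every term of $R(M,N)$ vanishes, which gives $b=0$. The fits converge to $M(X)$ as in the proof of Theorem 1(a), and (3) finishes the proof. ∎

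For Theorem 2, we regard the true distance as a function of $G$, where $F=\Pi+tG$. By (A-1), a small closed ball in the interior of $K$ satisfies $\Pi+tG\in F_t(K)$ for all of its points $G$, once $t$ is small.

**Lemma 3.** *Let $\mathcal C\subset\mathcal G$ be a $(d+1)$-dimensional cube of side $\varepsilon$ with $\Pi+t\mathcal C\subset F_t(K)$. Suppose that, throughout $\mathcal C$, the second derivative of the true distance along every unit vector parallel to $\mathcal C$ is at least $\lambda>0$, or that it is always at most $-\lambda$. Then $B_d(t)\ge\lambda\varepsilon^2/16$.*

*Proof.* Lebesgue's covering theorem states that if no set in a finite open cover of $\mathcal C$ meets two opposite faces, then some point lies in at least $d+2$ of the sets (Hurewicz and Wallman, 1941, Chapter IV).

Suppose that no level set of $\theta$ meets two opposite faces. The images of the faces are compact, so every point of the image of $\mathcal C$ has a neighborhood whose preimage does not meet two opposite faces. The image is compact and has dimension at most $d$. This cover therefore has a finite open refinement in which each point lies in at most $d+1$ sets. Its preimage contradicts Lebesgue's theorem.

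So $\theta$ takes the same value at two points at distance at least $\varepsilon$, and hence also at their midpoint. The estimator is affine in $F$ when $\theta$ is fixed, so its second difference over these three points is zero. The second difference of the true distance is at least $\lambda\varepsilon^2/4$ in absolute value. One of the three biases is then at least $\lambda\varepsilon^2/16$ in absolute value. ∎

**Proof of Theorem 2(a).** Let $\mathcal H$ be the orthogonal complement of $\sqrt\pi$ in $\mathbb R^s$. The map $G\mapsto Y=-\Pi^{-1/2}G\Pi^{-1/2}$ identifies $\mathcal G$ with the symmetric operators on $\mathcal H$. Let $U$ be the projection of $\Pi^{1/2}V$ onto $\mathcal H$; it has rank $r$. By (A-1), the true distance is
$$\phi_t(Y)=-\operatorname{tr}\{U^\top\log(I-tY)U\}=\sum_{i\ge1}\frac{t^i}{i}\operatorname{tr}(U^\top Y^iU). \tag{A-4}$$

Let $\mathcal K_j(Y)$ be the span of the columns of $U,YU,\dots,Y^{j-1}U$. Its dimension is at most $\min(s-1,jr)$. To attain this bound, take an orthonormal basis $h_1,\dots,h_{s-1}$ of $\mathcal H$ whose first $r$ vectors span the range of $U$, and set
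$$Y=\sum_{i\le s-1-r}(h_ih_{i+r}^\top+h_{i+r}h_i^\top).$$
Maximal rank means that some polynomial in $Y$ is nonzero, so the bound is attained for a dense set of $Y$. The symmetric operators vanishing on $\mathcal K_j(Y)$ form a space of codimension at most $d_j$, with equality on that dense set.

*Lower bound.* Let $d<d_{j+1}$ and $P_\tau=(I-\tau Y)^{-1}$. We have
$$\phi_t(Y)=\int_0^t\tau^{-1}\operatorname{tr}\{U^\top(P_\tau-I)U\}\,d\tau .$$
Differentiating twice in a direction $\Delta$ gives, for $t\|Y\|\le1/2$,
$$\phi_t''(Y)[\Delta,\Delta]=2\int_0^t\tau\,\|P_\tau^{1/2}\Delta P_\tau U\|^2\,d\tau\ \ge\ \int_0^t\tau\,\|\Delta P_\tau U\|^2\,d\tau .$$
For bounded $Y$,
$$\Delta P_\tau U=\sum_{i=0}^j\tau^i\Delta Y^iU+O(\tau^{j+1}\|\Delta\|).$$
Use $\|x+y\|^2\ge\frac12\|x\|^2-\|y\|^2$, substitute $\tau=t\sigma$, and apply the equivalence of norms on polynomials of degree at most $j$ on $[0,1]$. For $t\le1$ this yields
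$$\phi_t''(Y)[\Delta,\Delta]\ \ge\ c\,t^{2j+2}\sum_{i=0}^j\|\Delta Y^iU\|^2-C\,t^{2j+4}\|\Delta\|^2. \tag{A-5}$$

Choose $Y_0$ that corresponds to an interior point of $K$ and for which $\mathcal K_{j+1}(Y_0)$ has maximal dimension. At $Y_0$, the sum in (A-5) is a nonnegative quadratic form in $\Delta$ of rank $d_{j+1}\ge d+1$. It is therefore positive definite on some subspace $E$ of dimension $d+1$, and it stays uniformly so for $Y$ near $Y_0$. Fix a small cube in $Y_0+E$. For small $t$, Lemma 3 applies to this cube with $\lambda=c't^{2j+2}$.

*Upper bound.* Let $d\ge d_j$. Put $W_i=Y^iU$ and $\theta=(W_1,\dots,W_j)$. This parameter is the unique root of the equations $YW_{i-1}=W_i$, $1\le i\le j$, with $W_0=U$. These equations are affine in $F$, so the level sets of $\theta$ are affine spaces.

The level set through $Y$ contains $Y+\Delta$ whenever $\Delta$ vanishes on $\mathcal K_j(Y)$. It thus has dimension at least $D-d_j$. The image of the polynomial map $\theta$ is then a semialgebraic set of dimension at most $d_j$ (Bochnak et al., 1998). It is a finite union of cells of at most that dimension, so its covering dimension is at most $d_j$ as well.

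For fixed $\theta$, the expression
$$\sum_{i=1}^{2j+1}\frac{t^i}{i}\operatorname{tr}\big(W_{\lfloor(i-1)/2\rfloor}^\top\,Y\,W_{\lceil(i-1)/2\rceil}\big)$$
is affine in $F$, so it defines an averaging estimator. It equals the sum of the first $2j+1$ terms of (A-4), and its bias is $O(t^{2j+2})$ uniformly on $K$. Each term depends only on $tY$, so the estimator does not require knowledge of $t$.

Finally, for $d\ge D$ take $\theta(F)=F$ and let $g$ be the true distance at $\theta$. ∎

**Proof of Theorem 2(b).** By (A-1) and (1), the true distance is
$$t\operatorname{tr}(AG)+t^2Q(G)+O(t^3),$$
and the first two derivatives of the remainder in $G$ are also $O(t^3)$. The choice $g(k,l)=A_{kl}$ uses no parameters and has bias $O(t^2)$. If $d<\kappa$, then $Q$ is definite on a subspace of dimension $d+1$, and Lemma 3 applies with $\lambda=ct^2$.

Now let $d\ge\kappa$. Pairing positive with negative eigenvectors and adding the kernel gives a subspace $E$ of codimension $\kappa$ on which $Q$ vanishes. Let $\theta$ be the projection of $G$ along $E$ onto a complementary subspace. Then $Q(G)=Q(\theta)+2Q(\theta,G-\theta)$, which is affine in $G$ for fixed $\theta$. So $t\operatorname{tr}(AG)+t^2Q(G)$ is an averaging estimator with $\kappa$ parameters and bias $O(t^3)$. ∎

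**Proof of Theorem 3.** (a) Let $F=F_t(X)$. For a positive table, a Poisson log-linear family has a unique member minimizing $\sum_{k,l}\eta(F_{kl},\hat F_{kl})$. It is the unique member that reproduces the sufficient statistics (Haberman, 1974). For $\mathcal E$, these conditions read
$$\hat FV=FV,\qquad \operatorname{tr}\hat F=\operatorname{tr}F. \tag{A-6}$$
In particular, $\hat F$ has margins $\pi$. The map $G\mapsto GV$ has rank $d_1$ on $\mathcal G$, so (A-6) also gives the parameter count stated in Section 5.

The member of $\mathcal E$ with $\rho=t$ and $u_{k,a}=\frac12\log\pi_k$ makes the criterion $O(t)$. Hence $\mathrm{KL}(F\,\|\,\hat F)=O(t)$. By the argument leading to (A-1), $\hat F=F_t(M)$ for some $M$ in a fixed compact subset of $\mathcal G_+$, and this $M$ is the unique fit.

Let $\hat Y$ be the operator corresponding to $\hat F$. By (A-6), $\hat YU=YU$. The first two terms of (A-4) therefore agree at $Y$ and $\hat Y$, and $\mu_t^{pi}-\mu_t(X)=\phi_t(\hat Y)-\phi_t(Y)=O(t^3)$.

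(b) Here
$$X_{12}=\tfrac12,\qquad X_{34}=\tfrac32,\qquad X_{13}=X_{14}=\tfrac12,\qquad X_{23}=X_{24}=\tfrac14 .$$
The between-class block of $\hat F$ has rank one and the same margins as that of $F$. The between-class block of $X$ also has rank one, so the between-class block of the fit converges to it.

Within a class, $\hat F_{kl}=\rho(\hat F_{kk}\hat F_{ll})^{1/2}$ for $k\ne l$, and every diagonal entry tends to $1/4$. Also, (A-6) gives $\hat F_{12}+\hat F_{34}=F_{12}+F_{34}$. Thus the fit converges to a matrix $M$ with $M_{12}=M_{34}=1$.

The only nonzero coordinates of $N=X-M$ are $N_{12}=-\frac12$ and $N_{34}=\frac12$. Hence $NV=0$, and
$$b(M,N)=R(M,N)=8\Big\{\Big(\frac18+\frac18\Big)\Big(-\frac12\Big)+\Big(\frac14+\frac1{16}\Big)\frac12\Big\}=\frac14 .$$
The claim follows from (3). ∎
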